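\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\I}{\mathrm{I}}
\newcommand{\Gt}{\mathrm{G}_3}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\KC}{\mathrm{KC}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\two}{\mathbf{2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{How Safe Beliefs Depend on the Logic\\
in Programs with Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
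Safe beliefs describe answer sets through provability in an intermediate logic.
On finite propositional theories all proper intermediate logics yield the same
safe beliefs. We ask how many semantics they yield on countable theories, and
how these semantics are ordered. We show that the order is determined by one
program with five clauses and function symbols, and that this order and the
inclusion order of the $G_\delta$ subsets of Cantor space embed in each other.
In particular there are continuum many semantics. Whether two logics yield the
same one is a $\Pi^1_1$-complete problem, even for decidable, locally tabular
logics.

The two ends of the order are simple. The three largest semantics are given by
$\Gt$, by Dummett's logic and by the logic of towers of diamonds. The smallest
is given exactly by the logics contained in Jankov's logic $\KC$. Under this
smallest semantics $\KC$ replaces $\Gt$ as the logic of strong equivalence, for
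programs whose atoms all have the form $p(X)$ with one variable $X$ ranging over
an infinite universe.
\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) has a close connection with intuitionistic logic.
Pearce~\cite{Pea99} described the answer sets of disjunctive programs by
intuitionistic provability. Osorio, Navarro and Arrazola~\cite{ONA04} extended
the description to programs with nested expressions, and proposed it as a
definition for arbitrary formulas. An agent chooses a set $M$ of atoms, assumes
$\neg\neg a$ for the atoms in $M$ and assumes $\neg a$ for the others. The choice
is \emph{safe} if these assumptions are consistent with the program and,
together with it, prove every atom of $M$.

The logic used by the agent seems to be irrelevant. On finite theories every
intermediate logic other than the classical one gives the answer
sets~\cite{ONA02,ONA05}. Finiteness is secured in~\cite{ONA04} by excluding
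function symbols. The definition still makes sense when they are admitted, but
then the logic matters. Consider the clause
\[
 p(X)\leftarrow\bigl(p(X)\to p(s(X))\bigr).
\]
An agent who reasons in the 3-valued logic $\Gt$ can safely believe all its
ground atoms. An intuitionistic agent has no safe choice at all.

Each logic therefore defines a semantics of its own, and one semantics lies below
another if it accepts fewer sets as safe. We ask what this order looks like. It
could be very small, since the whole lattice of proper intermediate logics
collapses to one point on finite theories. Our main result says the opposite:
\begin{quote}\it
There are a fixed program and a fixed family of its answer sets, indexed by the
infinite binary sequences, with the following property. Every $G_\delta$ set of
sequences is, for a suitable intermediate logic, the set of indices of the safe
members of the family. The logics can be chosen so that their semantics, on all
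countable theories, are ordered as the $G_\delta$ sets are.
\end{quote}
Nothing more complicated can occur, because the order of all the semantics embeds
back into the $G_\delta$ sets. The construction is effective, and it shows that
comparing the semantics of two decidable logics is $\Pi^1_1$-complete.

In spite of this, the top of the order can be described exactly. Below the answer
sets there is a unique next semantics, and below that one there is again a unique
next semantics. We identify both, and we determine which logics agree with
intuitionistic logic. We also examine strong equivalence, which allows one
program to replace another in any context. Here intuitionistic safe beliefs
distinguish a propositional clause from the same clause with a variable.

Throughout the paper, variables are removed by grounding and proofs are ordinary
finite propositional proofs. The dependence on the logic needs both an infinite
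grounding and embedded implications.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:compare} introduces
the order and reduces it to one program. Section~\ref{sec:ends} treats its two
ends, and Section~\ref{sec:main} contains the main result. Consequences follow in
Section~\ref{sec:appl}, and related work in Section~\ref{sec:concl}. The proofs
are collected in the appendix.

\section{Background}\label{sec:back}

\subsection{Theories and Programs}

Formulas are built from atoms with $\wedge,\vee,\to,\bot$. The symbols $\neg$,
$\top$, $\leftarrow$ and $\leftrightarrow$ are the usual abbreviations. A formula
is \emph{positive} if it does not contain $\bot$. An \emph{augmented clause} is an
implication between two formulas built from atoms, $\bot$ and $\top$ with
$\wedge,\vee,\neg$ only.

A \emph{theory} is a set of formulas over a countable signature $\Sigma$. For
$M\subseteq\Sigma$ we write $\widetilde M=\Sigma\setminus M$, and we identify $M$
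with the classical interpretation that makes exactly its members true. A
\emph{program} is a finite set of formulas whose atoms may contain variables and
function symbols. It stands for the theory of its ground instances.

\subsection{Intermediate Logics}

By a \emph{logic} we always mean a proper intermediate logic. This is a set of
formulas that contains intuitionistic logic $\I$, is closed under modus ponens
and substitution, and is strictly contained in classical logic. We write
$T\vdash_L\varphi$ if $\varphi$ follows in $L$ from finitely many members of $T$,
and $T_1\equiv_L T_2$ if each theory proves every member of the other. A logic is
\emph{locally tabular} if, for each $k$, it has only finitely many inequivalent
formulas in $k$ given atoms.

We use the following standard facts~\cite{CZ97}.
\begin{itemize}
\item Every logic is contained in $\Gt$, the logic of the Heyting chain
$0<\frac12<1$.
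\item A theory is consistent in a logic if and only if it has a classical model.
\item Dummett's logic $\LC=\I+(p\to q)\vee(q\to p)$ is the logic of the finite
chains.
\item Jankov's logic $\KC=\I+\neg p\vee\neg\neg p$ is the logic of the finite
rooted posets with a greatest point.
\item Both $\LC$ and $\KC$ are decidable.
\end{itemize}

Let $F_0,F_1,\dots$ be a finite or infinite sequence of finite rooted posets. The
\emph{tower} $F_0+F_1+\cdots$ is their disjoint union, with every point of $F_i$
placed below every point of $F_j$ whenever $i<j$. The $F_i$ are its
\emph{blocks}. We write $F^\top$ for $F$ with a new greatest point $\top$. The
\emph{fork} is the poset formed by a root and two incomparable points above it.

\begin{definition}
Let $E_n$ be the tower of $n$ forks followed by a single point. We call it a
\emph{tower of diamonds}. The logic of the frames $E_0,E_1,\dots$ is denoted by
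$\D$.
\end{definition}

We have $\I\subset\KC\subset\D\subset\LC\subset\Gt$.

\subsection{Answer Sets and Safe Beliefs}

\begin{definition}[\cite{Pea97,Fer05}]
A classical model $M$ of $T$ is an \emph{answer set} of $T$ if every $\Gt$-model
of $T$ that gives the value $0$ exactly to the atoms of $\widetilde M$ gives the
value $1$ to all atoms of $M$. The set of answer sets is $\AS(T)$.
\end{definition}

\begin{definition}[\cite{ONA04,ONA05}]
A set $M$ of atoms is \emph{$L$-safe} for $T$ if
$T\cup\neg\widetilde M\cup\neg\neg M$ is consistent and proves every atom of $M$
in the logic $L$. The set of $L$-safe sets is $\SB_L(T)$.
\end{definition}

The consistency condition says that $M$ is a classical model of $T$.

\begin{theorem}[\cite{ONA05}]\label{thm:finite}
If $T$ is finite then $\SB_L(T)=\AS(T)$ for every logic $L$.
\end{theorem}

\subsection{Brouwerian Algebras}

A \emph{Brouwerian algebra} is a lattice with a greatest element $1$ and an
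operation $\to$ such that $a\wedge b\le c$ if and only if $a\le b\to c$. It need
not have a least element. It is \emph{nontrivial} if it has more than one
element. The two-element algebra is $\two$. The upsets of a poset $F$ form a
Heyting algebra $\Up(F)$, which we also regard as a Brouwerian algebra.

Adding a new least element $0$ to a Brouwerian algebra $B$ gives a Heyting algebra
$B_\bot$, in which $\neg b=0$ for all $b\in B$. Every $B_\bot$ validates $\KC$.
Moreover $\two_\bot$ is the algebra of $\Gt$, and $\Up(F)_\bot\cong\Up(F^\top)$.
For a logic $L$ we put
\[
 \K(L)=\{B \mid B_\bot \text{ validates } L\}.
\]
This class contains $\two$ and is closed under subalgebras and quotients.

\section{Comparing Logics}\label{sec:compare}

\begin{definition}
We write $L\preceq L'$ if $\SB_L(T)\subseteq\SB_{L'}(T)$ for every theory $T$, and
$L\approx L'$ if $L\preceq L'\preceq L$. A \emph{semantics} is a class of
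$\approx$.
\end{definition}

Clearly $L\subseteq L'$ implies $L\preceq L'$. We first note that an infinite
grounding alone does not separate any two logics.

\begin{proposition}\label{prop:aug}
For every logic $L$ and theory $T$ we have $\SB_L(T)\subseteq\AS(T)$. Equality
holds if $T$ consists of augmented clauses.
\end{proposition}

In the next two examples the terms are built from a constant $o$ and a unary
symbol $s$, and $p_n$ abbreviates $p(s^n(o))$.

\begin{example}\label{ex:chain}
The program of the introduction has the ground instances
$p_n\leftarrow(p_n\to p_{n+1})$. Let $M=\{p_0,p_1,\dots\}$. If no atom has the
value $0$ in $\Gt$ and $p_n$ has the value $\frac12$, then $p_n\to p_{n+1}$ has
the value $1$ and the $n$th clause fails. So $M$ is an answer set.

Now take the Kripke frame $0<1<2<\cdots$ and let $p_n$ hold at the points greater
than $n$. Then $p_n\to p_{n+1}$ holds exactly at the points greater than $n+1$.
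The point $0$ forces the program and $\neg\neg M$, but not $p_0$. The frame
validates $\LC$, so $M$ is not $\LC$-safe.
\end{example}

\begin{example}\label{ex:fork}
Consider the program
\[
 p(X)\wedge q(X)\leftarrow
 \bigl(p(s(X))\to q(s(X))\bigr)\vee\bigl(q(s(X))\to p(s(X))\bigr).
\]
Its body is a theorem of $\LC$, so the set $M$ of all atoms is $\LC$-safe. In the
infinite tower of forks, interpret $p_n$ and $q_n$ by the upsets generated by the
two upper points of block $n$. The body of the $n$th instance holds only above the
root of block $n+1$, where its head holds too. So the least point forces the
program and $\neg\neg M$, but not $p_0$. This tower validates $\D$ by
Lemma~\ref{lem:tower}, so $M$ is not $\D$-safe.
\end{example}

There is no need to invent a new program for each pair of logics. Let $U$ be the
following program, over the terms built from $o$, $s$ and three binary symbols:
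\[
\begin{array}{l}
\mathit{in}(X)\vee\neg\mathit{in}(X).\\
t(X)\leftarrow\mathit{in}(X).\\
t(\mathit{and}(X,Y))\leftrightarrow t(X)\wedge t(Y).\\
t(\mathit{or}(X,Y))\leftrightarrow t(X)\vee t(Y).\\
t(\mathit{imp}(X,Y))\leftrightarrow (t(X)\to t(Y)).
\end{array}
\]
Terms name positive formulas. The first two clauses select some of them and
assert them. The other three make $t$ a truth predicate.

\begin{theorem}\label{thm:U}
For logics $L$ and $L'$ the following are equivalent.
\begin{enumerate}
\item $L\preceq L'$.
\item $\SB_L(U)\subseteq\SB_{L'}(U)$.
\item Every countable nontrivial algebra in $\K(L')$ has a nontrivial quotient in
$\K(L)$.
\end{enumerate}
\end{theorem}

The third condition explains Theorem~\ref{thm:finite}. A finite theory only
involves finitely generated algebras. Such an algebra has a least element, so if
it is nontrivial it has the quotient $\two$, which lies in every $\K(L)$. All
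differences between logics come from algebras without a least element.

\section{The Largest and the Smallest Semantics}\label{sec:ends}

The two examples above are the only obstructions at the top of the order.

\begin{theorem}\label{thm:ends}
Let $L$ be a logic.
\begin{enumerate}
\item $\SB_L(T)=\AS(T)$ for all theories $T$ if and only if $L\not\subseteq\LC$.
\item $L\approx\LC$ if and only if $L\subseteq\LC$ and $L\not\subseteq\D$.
\item $L\approx\I$ if and only if $L\subseteq\KC$.
\end{enumerate}
Hence the semantics of $\Gt$, $\LC$ and $\D$ are strictly decreasing, and every
other semantics lies below that of $\D$.
\end{theorem}

The logics in the first item are those of finite depth, in the sense of
Hosoi~\cite{Hos67}. The second item takes the most work. It rests on the fact that
a nontrivial Brouwerian algebra with no nontrivial linearly ordered quotient
contains every $\Up(E_n)$ as a subalgebra.

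\begin{corollary}\label{cor:dec}
Given a finite set of axioms for a logic $L$, one can decide each of
$L\approx\Gt$, $L\approx\LC$ and $L\approx\I$.
\end{corollary}

\section{Characterization of the Order}\label{sec:main}

Recall that a $G_\delta$ set is a countable intersection of open sets. The sets of
ground atoms of $U$ form a copy of the Cantor space $2^\omega$. Being a model of
$U$ is a closed condition on $M$. Since proofs are finite, the condition
\[
 a\notin M\quad\text{or}\quad U\cup\neg\widetilde M\cup\neg\neg M\vdash_L a
\]
is open for each atom $a$. So $\SB_L(U)$ is a $G_\delta$ set, and by
Theorem~\ref{thm:U} the map $L\mapsto\SB_L(U)$ embeds the order of the semantics
into the $G_\delta$ sets. Our main result is the converse.

\begin{theorem}\label{thm:main}
There are answer sets $M_\xi$ of $U$, for $\xi\in2^\omega$, and locally tabular
logics $L_Z$, for the $G_\delta$ sets $Z\subseteq2^\omega$, such that:
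\begin{enumerate}
\item $M_\xi$ is $L_Z$-safe for $U$ if and only if $\xi\in Z$;
\item $L_Z\preceq L_{Z'}$ if and only if $Z\subseteq Z'$.
\end{enumerate}
Thus the order of the semantics and the inclusion order of the $G_\delta$ subsets
of $2^\omega$ embed in each other.
\end{theorem}

We give the construction here. For $n\ge3$ let $J_n$ be the poset with a root,
\emph{middle points} $m_1,\dots,m_n$ and \emph{tips} $u_1,\dots,u_n$, where
$m_i<u_j$ if and only if $i\ne j$. With indices ranging from $1$ to $n$, put
\[
 \alpha_i=\Bigl(\bigwedge_{j\ne i}p_j\Bigr)\to p_i,\qquad
 \beta_i=\alpha_i\to\bigvee_{j\ne i}\alpha_j,\qquad
 \chi_n=\Bigl(\beta_1\to\bigvee_i\alpha_i\Bigr)\to\bigvee_i\beta_i .
\]
A \emph{word} is a nonempty finite sequence of integers $\ge3$. Subwords need not
be contiguous. For words with more than one letter we define
\[
 \chi_{nw}=\chi_n\vee(p_1\wedge\dots\wedge p_n\to\chi_w),
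\]
where $\chi_w$ is written with fresh atoms. These positive formulas detect the
blocks of a tower, in their order. For an infinite tower $S$ let $\Up^+(S)$ be the
Brouwerian algebra of its nonempty upsets.

\begin{lemma}\label{lem:rigid}
Let $S=J_{n_0}+J_{n_1}+\cdots$ be an infinite tower. Then $\Up^+(S)$ refutes
$\chi_w$ if and only if $w$ is a subword of $n_0n_1\cdots$.
\end{lemma}

We identify the integers $\ge3$ with the finite binary strings through a
computable bijection. Let $\xi|k$ be the prefix of $\xi$ of length $k$. For a set
$\Gamma$ of strings, $[\Gamma]$ is the set of sequences all of whose prefixes lie
in $\Gamma$. Every $G_\delta$ set $Z$ has a \emph{presentation}: a sequence
$\Theta_0\subseteq\Theta_1\subseteq\cdots$ of prefix-closed sets of strings with
\[
 2^\omega\setminus Z=\bigcup_k[\Theta_k].
\]

\begin{definition}\label{def:LZ}
Let $\Theta$ be a presentation of $Z$. A word $\sigma_1\cdots\sigma_r$ is
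\emph{$\Theta$-allowed} if each $\sigma_i$ with $i<r$ is a proper prefix of
$\sigma_{i+1}$, and $\sigma_r\in\Theta_{|\sigma_1|}$. Otherwise it is
\emph{$\Theta$-forbidden}.

Let $\W$ be the variety of Brouwerian algebras generated by the algebras
$\Up(S)$, where $S$ is a finite tower with blocks among $J_3,J_4,\dots$. Let
$\V_\Theta$ consist of the members of $\W$ that validate $\chi_w$ for every
$\Theta$-forbidden $w$. Finally let $L_\Theta$ be the set of formulas valid in
$B_\bot$ for all $B\in\V_\Theta$.
\end{definition}

\begin{lemma}\label{lem:logic}
$L_\Theta$ is a locally tabular logic and $\K(L_\Theta)=\V_\Theta$. There is an
algorithm that decides $L_\Theta$ using $\Theta$ as an oracle.
\end{lemma}

We take $L_Z=L_\Theta$ for any presentation $\Theta$ of $Z$. The answer set $M_\xi$
will describe the algebra
\[
 B_\xi=\Up^+(J_{\xi|0}+J_{\xi|1}+J_{\xi|2}+\cdots).
\]
A nontrivial quotient of this algebra can discard only finitely many blocks, and
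what remains after discarding $k$ blocks lies in $\V_\Theta$ exactly when
$\xi\in[\Theta_k]$. This gives the first item of Theorem~\ref{thm:main}. The second
item concerns all theories, so it needs a statement about arbitrary algebras.

\begin{lemma}\label{lem:concat}
Let $\Theta$ and $\Theta'$ present $Z$ and $Z'$, where $Z\subseteq Z'$. Then every
nontrivial algebra in $\V_{\Theta'}$ has a nontrivial quotient in $\V_\Theta$.
\end{lemma}

The idea is that, if no such quotient exists, refutations of $\Theta$-forbidden
words can be placed one above another without end. Together they spell out a
sequence in $Z\setminus Z'$.

Equality of two decidable logics is a $\Pi^0_1$ condition. Equality of their
semantics is much harder.

\begin{theorem}\label{thm:complex}
For decidable logics, given by decision procedures, the relations $\preceq$ and
$\approx$ are $\Pi^1_1$. There is a uniformly decidable family
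$L_*,L_0,L_1,\dots$ of locally tabular logics such that $\{e\mid L_e\approx L_*\}$
is $\Pi^1_1$-complete. Moreover $\{L\mid L\approx L_*\}$ is not Borel in the space
of all sets of formulas.
\end{theorem}

\section{Applications and Consequences}\label{sec:appl}

\subsection{Choosing a Logic for a Semantics}

One would like to name each semantics by a preferred logic, as we did with $\Gt$,
$\LC$ and $\KC$, or at least by a simple invariant. There are limits to both.

\begin{corollary}\label{cor:choice}
There are exactly $2^{\aleph_0}$ semantics, and they contain a strictly increasing
chain of length $\omega_1$. One cannot choose a logic from each semantics so that
larger semantics receive larger logics. No Borel function $f$ from logics to real
numbers satisfies $f(L)=f(L')\Leftrightarrow L\approx L'$.
\end{corollary}

\subsection{Strong Equivalence}

Two theories $T_1,T_2$ are \emph{strongly equivalent under $L$} if
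$\SB_L(T_1\cup T)=\SB_L(T_2\cup T)$ for every theory $T$. Here $T$ may be infinite
and may contain new atoms, and both sides are taken over a common signature. For
answer sets, strong equivalence is equivalence in $\Gt$. If two finite theories
are not equivalent in $\Gt$, some finite $T$ separates their answer
sets~\cite{LPV01,Fer05}.

For a finite theory $P$, let $P^\omega$ be the union of countably infinitely many
copies of $P$ on disjoint sets of atoms. This is the grounding, over an infinite
universe, of the program obtained by writing $p(X)$ for each atom $p$.

\begin{theorem}\label{thm:strong}
Let $P_1$ and $P_2$ be finite theories.
\begin{enumerate}
\item For every logic $L$, the theories $P_1$ and $P_2$ are strongly equivalent
under $L$ if and only if $P_1\equiv_{\Gt}P_2$.
\item $P_1^\omega$ and $P_2^\omega$ are strongly equivalent under $\I$ if and only
if $P_1\equiv_{\KC}P_2$.
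\end{enumerate}
\end{theorem}

\begin{example}
Take the clause $(p(X)\to q(X))\vee(q(X)\to p(X))$. Deleting finitely many of its
instances from a theory never changes the $\I$-safe sets. Deleting all of them
can. In contrast, the clause $\neg p(X)\vee\neg\neg p(X)$ can always be deleted as
a whole.
\end{example}

\section{Conclusions and Related Work}\label{sec:concl}

Safe beliefs originate in~\cite{Pea99,ONA04}, and their independence of the logic
on finite theories is due to Osorio, Navarro and Arrazola~\cite{ONA02,ONA05}. The
closest recent work is that of Cabalar et al.~\cite{CDF26}, who give a semantic
proof of independence and extend safe beliefs to temporal logic. Lemma~7 of their
preprint states independence in a setting where theories may be infinite. Its
proof is an induction on the depth of a world, which requires that depth to be
finite, and Example~\ref{ex:chain} shows that some finiteness assumption is needed
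in the statement. This remark concerns only that propositional lemma. We know of
no earlier study of the order $\preceq$.

De Jongh and Hendriks~\cite{JH03} proved that $\KC$ and $\Gt$ have the same
consequence relation on augmented clauses, so that either can be used to test
strong equivalence there. In Theorem~\ref{thm:strong} the two logics disagree, and
each answers a different question.

Several of our tools are classical. The connection between $\KC$ and positive
logic is due to Jankov~\cite{Jan68a}. So is the method of producing many logics
from formulas that recognize independent finite frames~\cite{Jan68b}, and frames
such as $J_n$ are familiar in that role. The nesting in $\chi_w$ follows the
formulas that bound depth~\cite{Hos67}. The algebras $\Up(E_n)$ are among the
projective Heyting algebras of Balbes and Horn~\cite{BH70}.

We have determined the order of the semantics up to mutual embedding, not up to
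isomorphism. We do not know which semantics lie immediately below that of $\D$.
Our hardness result concerns decidable logics, and it leaves open the complexity
of $\approx$ for logics given by finitely many axioms.

\appendix
\section{Appendix: Proofs}

\subsection{Basic Results}

We use standard facts about a Brouwerian algebra $B$, see~\cite{RS63}. Its
quotients are the algebras $B/\Phi$, where $\Phi$ is the filter of elements sent to
$1$. Prime filters are proper by convention. A filter that omits $b$ extends to a
prime filter that omits $b$. Let $\Spec(B)$ be the set of prime filters, ordered by
inclusion, and let $\widehat b=\{x\in\Spec(B)\mid b\in x\}$. Then
$b\mapsto\widehat b$ embeds $B$ in $\Up(\Spec(B))$. So a valuation in $B$ gives a
Kripke model on $\Spec(B)$, in which $x$ forces a positive formula exactly when its
value belongs to $x$. Finally, a nontrivial $B$ with a least element has a maximal
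proper filter, and the quotient by this filter is $\two$.

\begin{lemma}\label{lem:extend}
Suppose that $\two$ is not a quotient of $B$. Then for all $x\in\Spec(B)$ and
$b\in B$ some prime filter contains $x\cup\{b\}$.
\end{lemma}

\begin{proof}
Otherwise $x\cup\{b\}$ generates the improper filter. Then the class of $b$ is the
least element of the nontrivial algebra $B/x$, which therefore has the quotient
$\two$.
\end{proof}

\begin{lemma}\label{lem:tower}
Let $S=F_0+F_1+\cdots$ be an infinite tower, with tails $S_k=F_k+F_{k+1}+\cdots$.
\begin{enumerate}
\item $\Up^+(S)$ is a countably infinite Brouwerian algebra, and
$\Up^+(S)_\bot\cong\Up(S)$.
\item Each $\Up^+(S_k)$ is a quotient of $\Up^+(S)$. Each nontrivial quotient of
$\Up^+(S)$ has some $\Up^+(S_k)$ as a quotient.
\item $\Up^+(S)$ is the union of an increasing chain of subalgebras isomorphic to
$\Up(F_0+\cdots+F_{k-1})$, for $k\ge1$.
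\end{enumerate}
\end{lemma}

\begin{proof}
Every nonempty upset contains a tail. This gives the first item, and also the
third, with the subalgebras $\{V\mid V\supseteq S_k\}$. The map
$V\mapsto V\cap S_k$ is a homomorphism onto $\Up^+(S_k)$ whose filter is
$\{V\mid V\supseteq S_k\}$. A proper filter $\Phi$ omits some nonempty upset, and
hence some $S_k$. So each $V\in\Phi$ has a point outside $S_k$, and therefore
contains $S_k$. Thus $V\mapsto V\cap S_k$ factors through the quotient by $\Phi$.
\end{proof}

If all blocks are forks, then $\Up(S)$ is the union of a chain of Heyting
subalgebras isomorphic to the $\Up(E_k)$. So it validates $\D$, as claimed in
Example~\ref{ex:fork}.

\subsection{Proofs about the comparison of logics}

Let $M$ be a classical model of $T$. A \emph{witness} for $(T,M)$ is a pair
$(B,v)$, where $B$ is a nontrivial Brouwerian algebra and $v$ is a valuation in
$B_\bot$ such that
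\begin{itemize}
\item $v(a)=0$ exactly for the atoms $a\in\widetilde M$,
\item $v(M)$ generates $B$, and
\item $v(\varphi)=1$ for all $\varphi\in T$.
\end{itemize}
The algebra of a witness is countable. A homomorphism $\pi\colon B\to C$ extends to
$B_\bot\to C_\bot$. So if $\pi$ is onto and $C$ is nontrivial, then
$(C,\pi\circ v)$ is again a witness.

\begin{lemma}\label{lem:witness}
A classical model $M$ of $T$ fails to be $L$-safe if and only if $(T,M)$ has a
witness with $B\in\K(L)$. It fails to be an answer set if and only if $(T,M)$ has a
witness with $B=\two$.
\end{lemma}

\begin{proof}
The second statement repeats the definition. For the first, put
$T'=T\cup\neg\widetilde M\cup\neg\neg M$. A witness with $B\in\K(L)$ gives the
value $1$ to $T'$ and to all its consequences in $L$. It does not give the value
$1$ to all of $M$, since $v(M)$ generates a nontrivial algebra.

Conversely, suppose that $T'$ does not prove all of $M$ in $L$. Let $A$ be the
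Lindenbaum algebra of the consistent theory $T'$ in $L$, with its canonical
valuation $v$. The elements $b$ with $\neg b=0$ form a proper filter containing
$v(M)$, and a filter is a Brouwerian subalgebra. Let $B$ be the Brouwerian
subalgebra generated by $v(M)$. It is nontrivial, and $B\cup\{0\}$ is a Heyting
subalgebra of $A$ isomorphic to $B_\bot$. So $B\in\K(L)$ and $(B,v)$ is a witness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aug}]
The inclusion follows from Lemma~\ref{lem:witness}, because $\two\in\K(L)$. Now let
$T$ consist of augmented clauses and let $(B,v)$ be a witness for $(T,M)$. Choose
$a\in M$ with $v(a)\ne1$ and a prime filter $x$ omitting $v(a)$. Let $g$ send $0$
to $0$, the elements of $B\setminus x$ to $\frac12$, and those of $x$ to $1$. It
preserves $\wedge,\vee,\neg$, the bounds and the order. Hence $g\circ v$ is a
$\Gt$-model of $T$, and it shows that $M$ is not an answer set.
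\end{proof}

\begin{lemma}\label{lem:MB}
For each countable Brouwerian algebra $B$ there is a classical model $M_B$ of $U$
such that the algebras of the witnesses for $(U,M_B)$ are, up to isomorphism, the
nontrivial quotients of $B$.
\end{lemma}

\begin{proof}
Map the infinitely many terms of the forms $o$ and $s(\tau)$ onto $B$. Extend this
to a map $e$ on all terms by reading $\mathit{and},\mathit{or},\mathit{imp}$ as
$\wedge,\vee,\to$. Let $M_B$ contain all atoms $t(\tau)$, and the atoms
$\mathit{in}(\tau)$ with $e(\tau)=1$. This is a classical model of $U$.

Let $\pi$ map $B$ onto a nontrivial $C$. Put $v(t(\tau))=\pi(e(\tau))$, and let
$v(\mathit{in}(\tau))$ be $1$ if $e(\tau)=1$ and $0$ otherwise. Then $(C,v)$ is a
witness.

Conversely let $(C,v)$ be a witness, and put $e'(\tau)=v(t(\tau))\in C$. By the
last three clauses, $e'$ also reads the binary symbols as $\wedge,\vee,\to$. If
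$e(\tau)=1$ then $v(\neg\mathit{in}(\tau))=0$, so the first two clauses give
$e'(\tau)=1$. Applying this to $\mathit{imp}(\tau,\tau')$ shows that
$e(\tau)\le e(\tau')$ implies $e'(\tau)\le e'(\tau')$. Hence $e'=\pi\circ e$ for a
homomorphism $\pi\colon B\to C$. Its image contains $v(M_B)$, so it is onto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Clearly (1) implies (2). Assume (2), and let $B\in\K(L')$ be countable and
nontrivial. By Lemmas~\ref{lem:witness} and~\ref{lem:MB}, $M_B$ is not $L'$-safe.
So it is not $L$-safe, and by the same lemmas $B$ has a nontrivial quotient in
$\K(L)$. Finally assume (3). Any witness with algebra in $\K(L')$ then yields one
with algebra in $\K(L)$, and (1) follows from Lemma~\ref{lem:witness}.
\end{proof}

\subsection{Proofs about the largest and the smallest semantics}

\begin{lemma}\label{lem:glue}
Suppose that $B$ has no nontrivial linearly ordered quotient, and let
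$x_1,\dots,x_k\in\Spec(B)$. There are $a,b\in B$ such that no $x_i$ contains
$a\to b$ or $b\to a$.
\end{lemma}

\begin{proof}
Choose prime filters $y_1,\dots,y_m$, with $m$ least, such that each $x_i$ is
contained in some $y_j$. No prime filter contains two of them, so any two generate
the improper filter. Since $B/y_j$ is not linearly ordered, there are $a_j,b_j$
with $a_j\to b_j\notin y_j$ and $b_j\to a_j\notin y_j$.

Let $z$ be the meet of all the $a_j$ and $b_j$. For each pair $i\ne j$ choose
$e_{ij}\in y_i$ and $e_{ji}\in y_j$ with $e_{ij}\wedge e_{ji}\le z$. Put
\[
 e_i=\bigwedge_{j\ne i}e_{ij}\in y_i,\qquad
 a=\bigwedge_i(e_i\to a_i),\qquad b=\bigwedge_i(e_i\to b_i).
\]
For $i\ne j$ we have $e_j\le e_i\to a_i$. So $a$ and $a_j$ are equal in $B/y_j$,
and likewise $b$ and $b_j$. Therefore no $y_j$ contains $a\to b$ or $b\to a$.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $B$ be a nontrivial Brouwerian algebra.
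\begin{enumerate}
\item If $\two$ is not a quotient of $B$, then $\Up(F)$ embeds in $B$ for every
finite chain $F$.
\item If $B$ has no nontrivial linearly ordered quotient, then $\Up(E_n)$ embeds in
$B$ for every $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite rooted poset $F$, call $f\colon\Spec(B)\to F^\top$ an
\emph{$F$-colouring} if:
\begin{itemize}
\item[(C1)] for each upset $V$ of $F$ there is $b_V\in B$ with
$f^{-1}(V\cup\{\top\})=\widehat{b_V}$;
\item[(C2)] whenever $f(x)\le u\in F$, there is $y\supseteq x$ with $f(y)=u$.
\end{itemize}
By (C1) the map $f$ is monotone. Together with (C2), this makes $V\mapsto b_V$ a
Brouwerian homomorphism. If $f$ takes the root as a value, then it takes every
point of $F$ as a value, and the homomorphism is injective.

We show by induction that any given prime filter in (1), and any finite set of
prime filters in (2), can be sent to the root by a colouring. If $F$ is a single
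point, choose $s$ outside all the given filters. Send $\widehat s$ to $\top$ and
everything else to that point.

In the inductive steps, $f$ is a colouring for the previous poset, $c$ is the root
of that poset, and $s$ is the element with $\widehat s=\{y\mid f(y)\ne c\}$.
Lemma~\ref{lem:extend} applies in both cases.

(1) Given $x$, choose $a\notin x$ and a prime filter $x'\supseteq x\cup\{a\}$. Take
$f$ with $f(x')=c$, and put $\lambda=a\vee(a\to s)$. Then $s\le\lambda$ and
$\lambda\notin x$. Let $g$ agree with $f$ on $\widehat\lambda$ and send all other
points to a new root below $c$. It satisfies (C1). If $\lambda\notin y$, then some
$z\supseteq y$ contains $a$ and omits $s$, so $g(z)=c$. This gives (C2).

(2) Given $x_1,\dots,x_k$, take $a,b$ from Lemma~\ref{lem:glue}. There are prime
filters $l_i,r_i\supseteq x_i$ such that $l_i$ contains $a$ but not $b$, and $r_i$
contains $b$ but not $a$. Extend them to prime filters $l_i',r_i'$ containing
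$a\wedge b$. Let $f$ be an $E_n$-colouring that sends all $l_i'$ and $r_i'$ to $c$.
Put
\[
 d=(a\wedge b)\to s,\qquad \lambda=a\to(b\vee d),\qquad \rho=b\to(a\vee d).
\]
Then $s\le\lambda\wedge\rho$, $b\le\lambda$ and $a\le\rho$. The poset $E_{n+1}$
consists of $E_n$, two incomparable points $l,r$ below $c$, and a new root $c'$.
Define
\[
 g(x)=\begin{cases}
 f(x)&\text{if }\lambda\in x,\ \rho\in x,\\
 l&\text{if }\lambda\notin x,\ \rho\in x,\\
 r&\text{if }\lambda\in x,\ \rho\notin x,\\
 c'&\text{if }\lambda\notin x,\ \rho\notin x.
 \end{cases}
\]
Upsets that omit $c$ keep their preimages, because $s\le\lambda\wedge\rho$. The
other five upsets correspond to $\lambda\wedge\rho$, $\rho$, $\lambda$,
$\lambda\vee\rho$ and $1$. So (C1) holds.

For (C2), suppose $\lambda\notin x$. Some $y\supseteq x$ contains $a$ and omits
$b\vee d$, and then $g(y)=l$. Since $d\notin y$, some $z\supseteq y$ contains
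$a\wedge b$ and omits $s$, and then $g(z)=c$. The case $\rho\notin x$ is symmetric.
As $g$ agrees with $f$ on the upset $\widehat\lambda\cap\widehat\rho$, condition
(C2) follows.

Finally $l_i'$ contains $a\wedge b$ and omits $s$, so $d\notin l_i$. Hence $l_i$
contains $a$ and omits $b\vee d$, so $\lambda\notin x_i$. Symmetrically
$\rho\notin x_i$. Thus $g(x_i)=c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
(1) If $L\subseteq\LC$, Example~\ref{ex:chain} gives an answer set that is not
$L$-safe. If $L\not\subseteq\LC$, then $\Up(F)\notin\K(L)$ for some finite chain
$F$. By Lemma~\ref{lem:embed} every nontrivial member of $\K(L)$ has the quotient
$\two$. Lemma~\ref{lem:witness} then gives $\SB_L(T)=\AS(T)$ for all $T$.

(2) Suppose $L\not\subseteq\D$. Some $E_n$ refutes a formula of $L$. So does
$E_n^\top$, since identifying its two greatest points is a p-morphism onto $E_n$.
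Thus $\Up(E_n)\notin\K(L)$. By Lemma~\ref{lem:embed} every nontrivial member of
$\K(L)$ has a nontrivial linearly ordered quotient, which lies in $\K(\LC)$. So
$\LC\preceq L$ by Theorem~\ref{thm:U}. If also $L\subseteq\LC$, then
$L\approx\LC$. Conversely, $L\approx\LC$ implies $L\subseteq\LC$ by (1), and
$L\not\subseteq\D$ by Example~\ref{ex:fork}.

(3) If $L\subseteq\KC$, then $\K(L)$ contains all Brouwerian algebras, so
$L\approx\I$. Otherwise a formula of $L$ fails in a finite rooted poset with a
greatest point. This poset has at least two points, since the formula is a
classical tautology. So it is $F^\top$ for a finite rooted $F$, and
$\Up(F)\notin\K(L)$. By Lemma~\ref{lem:tower}, every nontrivial quotient of
$\Up^+(F+F+\cdots)$ has a quotient with the subalgebra $\Up(F)$. None of them is
in $\K(L)$, so $L\not\preceq\I$ by Theorem~\ref{thm:U}.

For the last assertion, strictness follows from (1) and (2). A logic equivalent to
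neither $\Gt$ nor $\LC$ is contained in $\D$, by the same two items.
\end{proof}

In a Kripke model over $k$ atoms, call the set of atoms forced at a point its
\emph{type}. We shall use the following reduction twice.
\begin{quote}
$(*)$ Suppose that the roots of two consecutive blocks of a finite tower have the
same type. Then the whole lower block has that type, and sending it to the upper
root is a p-morphism of models. So a model on a finite tower reduces to one with at
most $k+1$ of its blocks, including the last.
\end{quote}

\begin{proof}[Proof of Corollary~\ref{cor:dec}]
By Theorem~\ref{thm:ends} it suffices to test the axioms of $L$ for membership in
$\LC$, $\D$ and $\KC$. By $(*)$, a formula with $k$ atoms is in $\D$ if and only
if it is valid in $E_0,\dots,E_k$.
\end{proof}

\subsection{Proofs about the characterization of the order}

Let $w=n_1\cdots n_r$. In any Kripke model, a point $z_1$ refutes $\chi_w$ if and
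only if there is a chain $z_1\le\dots\le z_r$ such that $z_i$ refutes the $i$th
component $\chi_{n_i}$ and, for $i<r$, the point $z_{i+1}$ forces all atoms of that
component. We call this a \emph{$w$-chain}. It is strictly increasing, since a
point that forces $p_1,\dots,p_n$ forces $\chi_n$.

Fix one component $\chi_n$. Call a point \emph{$j$-special} if it forces $p_i$ for
all $i\ne j$ and refutes $p_j$. Call it a \emph{$j$-point} if it forces $\alpha_j$
and refutes $\alpha_i$ for all $i\ne j$. A point refutes $\alpha_j$ exactly when it
is at or below a $j$-special point. It refutes $\beta_j$ exactly when it is at or
below a $j$-point. Since forcing is persistent, the following pairs are
incomparable whenever $i\ne j$:
\begin{itemize}
\item an $i$-special point and a $j$-special point (compare $p_i$ and $p_j$);
\item an $i$-point and a $j$-point (compare $\alpha_i$ and $\alpha_j$);
\item a $j$-point and a $j$-special point (compare $\alpha_i$ and $\alpha_j$).
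\end{itemize}
In particular, a model that refutes $\chi_n$ has $n$ pairwise incomparable points.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that a point $z$ refutes $\chi_n$ in a model on $S$. We claim that there is
a block $J_n$ whose root is at or above $z$, and such that all points forcing
$p_1,\dots,p_n$ lie in later blocks.

Take $y\ge z$ that forces $\beta_1\to\bigvee_i\alpha_i$ and refutes every
$\beta_j$. For each $j$ there is a $j$-point above $y$. Incomparable points of a
tower lie in the same block and differ from its root. By the list above, all
$j$-points and all $j$-special points, for all $j$, therefore lie in one block
$J_k$ and differ from its root.

Since $n\ge3$, a $j$-point lies below special points of two different indices. So
it is a middle point, it is not itself special, and the special points above it
are tips. Hence for each $j$ there is a $j$-special tip. A $j$-point lies below all
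tips but one, and below no $j$-special point. It follows that there is exactly one
$j$-special tip $u_{\kappa(j)}$, and that $m_{\kappa(j)}$ is the only $j$-point.
The map $\kappa$ is injective. As $y$ is below several middle points, it is at or
below the root of the block.

Suppose that some $h\le k$ is not a value of $\kappa$. Then $m_h$ is below all
special tips, so it refutes every $\alpha_i$. Since $m_h\ge y$, it refutes
$\beta_1$. Thus $m_h\le m_{\kappa(1)}$, which is impossible. So $k=n$ and every tip
is special. Every point of this block or of an earlier one is at or below a tip,
and so refutes some $p_i$. This proves the claim.

Applying the claim along a $w$-chain gives blocks for the letters of $w$, in
strictly increasing positions. So $w$ is a subword of $n_0n_1\cdots$.

Conversely, choose such blocks for the letters of $w$. For a chosen block $J_n$,
let the atom $p_i$ of the corresponding component hold at the tips $u_j$ with
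$j\ne i$ and in all later blocks. Then $u_j$ is the only $j$-special point and
$m_j$ is the only $j$-point. A point that refutes all $\alpha_i$ is at or below the
root of the block, and so refutes $\beta_1$. Hence this root refutes $\chi_n$. The
roots of the chosen blocks form a $w$-chain, and all atoms have nonempty values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logic}]
The algebra $\two$ is a subalgebra of $\Up(J_3)$. It validates every $\chi_w$,
since it has only one prime filter. So $\two\in\V_\Theta$, and
$L_\Theta\subseteq\Gt$ is a logic.

Clearly $\V_\Theta\subseteq\K(L_\Theta)$. A positive formula
$\varphi(p_1,\dots,p_k)$ is valid in $B$ if and only if
$\neg\neg p_1\wedge\dots\wedge\neg\neg p_k\to\varphi$ is valid in $B_\bot$. As the
variety $\V_\Theta$ is defined by positive formulas, the other inclusion follows.

Next consider a model over $k\ge1$ atoms on a finite tower of frames $J_n$. By
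$(*)$ we may assume that it has at most $k+1$ blocks. Suppose that a block $J_n$
has $n>2\cdot4^k$. Then there are three indices $h,i,j$ whose tips have the same
type and whose middle points have the same type. Delete $u_h$ and $m_h$, which
turns the block into $J_{n-1}$. Relate each remaining point to itself, relate $m_h$
to $m_i$, and relate old and new tips of this block whenever they have the same
type. This is a bisimulation, because each remaining middle point is below $u_i$
or $u_j$.

Consequently an identity in $k$ variables holds in $\W$ if and only if it holds in
the finitely many towers with at most $k+1$ blocks, each of index at most
$2\cdot4^k$. So the free $k$-generated algebra of $\W$ is finite and can be
computed from $k$.

A formula with $k$ atoms lies outside $L_\Theta$ if and only if it fails in
$C_\bot$ for some $C\in\V_\Theta$ with at most $k$ generators. Such a $C$ is one of
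the finitely many quotients of the free algebra. This proves local tabularity.

For the algorithm it remains to test whether such a quotient $C$ lies in
$\V_\Theta$. If $C$ has $N$ prime filters and refutes $\chi_w$, then $w$ has at
most $N$ letters, each at most $N$. So only finitely many words have to be tested,
and the oracle tells which of them are forbidden.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concat}]
Suppose that a nontrivial $B\in\V_{\Theta'}$ has no nontrivial quotient in
$\V_\Theta$. In particular $\two$ is not a quotient of $B$. For each prime filter
$y$, the algebra $B/y$ lies in $\W$ but not in $\V_\Theta$. So it refutes $\chi_w$
for some $\Theta$-forbidden $w$. Lifting the valuation to $B$, we get a $w$-chain
in $\Spec(B)$ that starts at $y$.

Begin with any prime filter, and obtain a $\Theta$-forbidden word $w_1$ and a
$w_1$-chain. By Lemma~\ref{lem:extend}, the last point of this chain extends to a
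prime filter that contains the values of all atoms of the last component. Starting
there, obtain a $\Theta$-forbidden word $w_2$ and a $w_2$-chain, and continue in
the same way. Different components have disjoint atoms, so the valuations can be
combined. The first $r$ chains then form a $w_1\cdots w_r$-chain.

Thus $B$ refutes $\chi_{w_1\cdots w_r}$ for every $r$, and all these words are
$\Theta'$-allowed. The letters of $w_1w_2\cdots$ are therefore longer and longer
prefixes of one sequence $\xi$. Moreover $\xi\in[\Theta'_k]$, where $k$ is the
length of the first letter. So $\xi\notin Z'$, hence $\xi\notin Z$, and
$\xi\in[\Theta_h]$ for some $h$.

For large $r$ the first letter of $w_r$ has length at least $h$, and its last
letter is in $\Theta_h$. Since the sets $\Theta_k$ increase, $w_r$ is
$\Theta$-allowed. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
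Let $M_\xi=M_{B_\xi}$, as in Lemma~\ref{lem:MB}. By Lemma~\ref{lem:tower} all
nontrivial quotients of $B_\xi$ are infinite. So $M_\xi$ is an answer set of $U$,
by Lemma~\ref{lem:witness}.

Let $\Theta$ present $Z$. By Lemmas~\ref{lem:logic}, \ref{lem:witness}
and~\ref{lem:MB}, $M_\xi$ fails to be $L_\Theta$-safe if and only if $B_\xi$ has a
nontrivial quotient in $\V_\Theta$. By Lemma~\ref{lem:tower}(2), this happens if
and only if
\[
 \Up^+(J_{\xi|k}+J_{\xi|(k+1)}+\cdots)\in\V_\Theta\quad\text{for some }k.
\]
This algebra is in $\W$ by Lemma~\ref{lem:tower}(3). By Lemma~\ref{lem:rigid} it is
in $\V_\Theta$ exactly when all subwords of $\xi|k,\,\xi|(k+1),\dots$ are
$\Theta$-allowed. The subwords that begin with $\xi|k$ are all allowed exactly when
$\xi\in[\Theta_k]$. In that case the others are allowed too, because the sets
$\Theta_k$ increase. So $M_\xi$ fails to be safe exactly when $\xi\notin Z$, which
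is (1).

By (1), $L_Z\preceq L_{Z'}$ implies $Z\subseteq Z'$. The converse follows from
Lemmas~\ref{lem:logic} and~\ref{lem:concat} and Theorem~\ref{thm:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
The description of $\SB_L(U)$ at the start of Section~\ref{sec:main} is a
$\Pi^0_2$ condition on $M$, uniformly in a decision procedure for $L$. By
Theorem~\ref{thm:U}, the relations $\preceq$ and $\approx$ are obtained by
quantifying an arithmetical condition universally over $M$. So they are $\Pi^1_1$.

Let $R$ be a tree of finite sequences of natural numbers. Let $\Theta^R_k$ consist
of the binary strings with no prefix $0^{n_1}1\cdots0^{n_k}1$ such that
$(n_1,\dots,n_k)\in R$. These sets are prefix-closed, increase with $k$, and are
computable from $R$. They present the set of codes $0^{n_1}10^{n_2}1\cdots$ of the
infinite branches of $R$.

Let $L_*$ be the logic of the presentation of $\emptyset$ in which every
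$\Theta_k$ contains all strings. The proof of Theorem~\ref{thm:main} applies to
arbitrary presentations, so
\[
 L_{\Theta^R}\approx L_*\quad\Longleftrightarrow\quad R\text{ is well-founded}.
\]
There is a uniformly computable sequence of trees $R_e$ for which well-foundedness
is $\Pi^1_1$-complete~\cite{Rog67}. Take $L_e=L_{\Theta^{R_e}}$. By
Lemma~\ref{lem:logic} these logics are locally tabular and uniformly decidable.

By the same lemma, $R\mapsto L_{\Theta^R}$ is continuous. The set of well-founded
trees is not Borel~\cite{Kec95}, so $\{L\mid L\approx L_*\}$ is not Borel.
\end{proof}

\subsection{Proofs about the consequences}

\begin{proof}[Proof of Corollary~\ref{cor:choice}]
There are $2^{\aleph_0}$ sets of class $G_\delta$ and at most $2^{\aleph_0}$
logics, which gives the count. For $A\subseteq\omega$ let $Z_A$ be the $G_\delta$
set of sequences with infinitely many ones at positions in $A$. Then
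$Z_A\subseteq Z_{A'}$ if and only if $A\setminus A'$ is finite. Inclusion modulo
finite sets has strictly increasing chains of length $\omega_1$, and so the
semantics have them too. A choice of logics as in the statement would give a
strictly increasing $\omega_1$-chain of subsets of a countable set, which is
impossible. Finally, the logics form a Borel set of sets of formulas, so a function
$f$ as in the statement would make the class of $L_*$ Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
(1) If $P_1\not\equiv_{\Gt}P_2$, a finite $T$ separates their answer sets, and
Theorem~\ref{thm:finite} applies. Suppose $P_1\equiv_{\Gt}P_2$. Then $P_1\cup T$
and $P_2\cup T$ have the same classical models. Let $(B,v)$ be a witness for
$(P_1\cup T,M)$ with $B\in\K(L)$, and put $e=v(\bigwedge P_2)$. Collapsing $B$ to
one element turns $v$ into the classical model $M$, so $e\in B$.

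If $e$ were the least element of $B$, a quotient $\two$ of $B$ would give a
$\Gt$-model of $P_1$ that is not a model of $P_2$. So $e$ generates a proper
filter, and the quotient by this filter is a witness for $(P_2\cup T,M)$ with
algebra in $\K(L)$. By symmetry and Lemma~\ref{lem:witness}, the $L$-safe sets
coincide.

(2) If $P_1\equiv_{\KC}P_2$, then $P_1^\omega\cup T$ and $P_2^\omega\cup T$ have
the same classical models and the same witnesses, because every $B_\bot$ validates
$\KC$.

For the converse suppose, by symmetry, that $P_1$ does not prove $\bigwedge P_2$ in
$\KC$. If some classical interpretation satisfies exactly one of $P_1,P_2$, let $T$
consist of its literals on every copy. One of the two extended theories then has a
safe set and the other is inconsistent. So assume that $P_1$ and $P_2$ have the
same classical models.

There is then a Kripke model on some $F^\top$, with $F$ finite and rooted, whose
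root forces $P_1$ and refutes $\bigwedge P_2$. Let $S=F+F+\cdots$ and
$B=\Up^+(S)$. Let $f_k\colon S\to F^\top$ be the identity on block $k$, and let it
send earlier blocks to the root and later blocks to $\top$. This is a p-morphism.
Interpret the $k$th copy of the atoms by taking preimages under $f_k$. We obtain a
valuation $v$ in $\Up(S)=B_\bot$ that gives the value $1$ to $P_1^\omega$. The
value of the $k$th copy of $\bigwedge P_2$ is a nonempty upset that omits the root
of block $k$, so it is contained in $S_k$.

Take new atoms $q_b$ for $b\in B$, and put $v(q_b)=b$. Let $T$ contain
\begin{itemize}
\item $q_{b\circ b'}\leftrightarrow(q_b\circ q_{b'})$ for all $b,b'\in B$ and each
connective $\circ$ among $\wedge,\vee,\to$;
\item $\neg p$ for each old atom $p$ with $v(p)=\emptyset$;
\item $p\leftrightarrow q_{v(p)}$ for each other old atom $p$.
\end{itemize}
The set $M$ of atoms with nonempty value is a classical model of both
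$P_1^\omega\cup T$ and $P_2^\omega\cup T$. The pair $(B,v)$ is a witness for the
first theory, so $M$ is not $\I$-safe for it.

Suppose that $(C,v')$ were a witness for the second. Then $\pi(b)=v'(q_b)$ would be
a homomorphism of $B$ onto $C$ that carries $v$ to $v'$. It would send the value of
each copy of $\bigwedge P_2$ to $1$, hence each $S_k$, and hence every element of
$B$. So $C$ would be trivial, a contradiction. Therefore $M$ is $\I$-safe for
$P_2^\omega\cup T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH70} R.~Balbes and A.~Horn. Injective and projective Heyting algebras.
\emph{Transactions of the AMS} 148 (1970), 549--559.

\bibitem{CDF26} P.~Cabalar, M.~Di\'eguez, D.~Fern\'andez-Duque, F.~Laferri\`ere,
T.~Schaub and I.~St\'ephan. Applications of intuitionistic temporal logic to
temporal answer set programming. arXiv:2603.14692, 2026.

\bibitem{CZ97} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford
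University Press, 1997.

\bibitem{JH03} D.~de Jongh and L.~Hendriks. Characterization of strongly equivalent
logic programs in intermediate logics. \emph{Theory and Practice of Logic
Programming} 3 (2003), 259--270.

\bibitem{Fer05} P.~Ferraris. Answer sets for propositional theories. In
\emph{Proceedings of LPNMR 2005}, 119--131.

\bibitem{Hos67} T.~Hosoi. On intermediate logics I. \emph{Journal of the Faculty of
Science, University of Tokyo} 14 (1967), 293--312.

\bibitem{Jan68a} V.~A.~Jankov. The calculus of the weak ``law of excluded middle''.
\emph{Mathematics of the USSR, Izvestiya} 2 (1968), 997--1004.

\bibitem{Jan68b} V.~A.~Jankov. Constructing a sequence of strongly independent
superintuitionistic propositional calculi. \emph{Soviet Mathematics Doklady} 9
(1968), 806--807.

\bibitem{Kec95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer,
1995.

\bibitem{LPV01} V.~Lifschitz, D.~Pearce and A.~Valverde. Strongly equivalent logic
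programs. \emph{ACM Transactions on Computational Logic} 2 (2001), 526--541.

\bibitem{ONA02} M.~Osorio, J.~A.~Navarro and J.~Arrazola. A logical approach to
A-Prolog. \emph{Electronic Notes in Theoretical Computer Science} 67 (2002).

\bibitem{ONA04} M.~Osorio, J.~A.~Navarro and J.~Arrazola. Applications of
intuitionistic logic in answer set programming. \emph{Theory and Practice of Logic
Programming} 4 (2004), 325--354. arXiv:cs/0305046.

\bibitem{ONA05} M.~Osorio, J.~A.~Navarro and J.~Arrazola. Safe beliefs for
propositional theories. \emph{Annals of Pure and Applied Logic} 134 (2005), 63--82.

\bibitem{Pea97} D.~Pearce. A new logical characterisation of stable models and
answer sets. In \emph{Non-Monotonic Extensions of Logic Programming}, Springer,
1997, 57--70.

\bibitem{Pea99} D.~Pearce. Stable inference as intuitionistic validity.
\emph{Journal of Logic Programming} 38 (1999), 79--91.

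\bibitem{RS63} H.~Rasiowa and R.~Sikorski. \emph{The Mathematics of
Metamathematics}. PWN, 1963.

\bibitem{Rog67} H.~Rogers. \emph{Theory of Recursive Functions and Effective
Computability}. McGraw-Hill, 1967.

\end{thebibliography}
\end{document}
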